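\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,geometry}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Expand}{\operatorname{Expand}}

\title{Short Proofs for the Relative Fractional Packing Number of Cycles and Perfect Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{relative fractional packing number} of two graphs is
\[
\alpha^{*}(G|H)=\sup_{W}\frac{\alpha(G\boxtimes W)}{\alpha(H\boxtimes W)},
\]
where $W$ ranges over all graphs and $\boxtimes$ is the strong product. Taziki proved that, when $G$ is a cycle or a perfect graph, this number is at most one exactly when $G$ can be built from $H$ by deleting vertices, adding edges and replacing vertices by cliques.

We give one short proof for both families. It needs no formula for $\alpha^{*}(G|H)$, only the choices $W=K_1$ and $W=G^c$, a pigeonhole count and, for perfect $G$, the weak perfect graph theorem. The same count shortens the calculation of $\alpha^{*}(C_n|C_m)$, whose stated value we correct for $n=3$.
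\end{abstract}

\section{Introduction}
The Shannon capacity of a graph is governed by independence numbers of strong products, and these are hard to determine. Alipour and Gohari \cite{AG} introduced $\alpha^{*}(G|H)$ in order to compare two graphs without determining either capacity: it bounds the ratio of the capacities from above.

This makes it useful to know when $\alpha^{*}(G|H)\le 1$. Taziki \cite{T} defined a family $\Expand(H)$ of graphs obtained from $H$ by three elementary operations. His main theorem \cite[Theorems 5 and 9]{T} states that, if $G$ is a cycle or a perfect graph and $H$ is arbitrary, then
\[
\alpha^{*}(G|H)\le 1\iff G\in\Expand(H).
\]
He also calculated $\alpha^{*}(C_n|C_m)$ \cite[Theorem 2]{T}. The operations reappear in the revised version of \cite{AG}, which is joint with Taziki. We have seen that version only in part, so our comparisons are with the proofs in \cite{T}.

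\subsection{Our Contribution}
We prove the main theorem at full strength as Theorem \ref{thm:main}. Apart from the observations in Section \ref{sec:pre}, the argument consists of Lemmas \ref{lem:count} and \ref{lem:expand} and a few lines that combine them.

The proofs in \cite{T} invoke two formulas of Alipour and Gohari, one for vertex-transitive graphs and one for perfect graphs, as well as Rosenfeld's product theorem. They then build $G$ from $H$ in three different ways, each starting from an independent set of a product. We use none of those three results, and a single construction suffices. We first ask whether $G$ can be partitioned into at most $\alpha(H)$ cliques. If so, the conclusion is immediate and no product is needed. This covers perfect graphs and all cycles of length at most $2\alpha(H)$. For a longer cycle, a pigeonhole count finishes the proof. The only outside result is the weak perfect graph theorem, which \cite{T} also uses; Appendix A reproduces a known short proof of it.

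The same count replaces the winding argument in the calculation for two cycles (Theorem \ref{thm:two}), which now uses no outside result. It also extends the main theorem to minimal imperfect graphs (Corollary \ref{cor:min}).

Several ingredients are borrowed. The graph $W=G^c$, and counting over the two colour classes of a path, both occur in Taziki's proof for cycles, from which Lemma \ref{lem:count} is distilled. Reading a homomorphism off an independent set in a product is standard; see \cite[Lemma 4.4]{MR}, where it is credited to Hell and Ne\v{s}et\v{r}il. Maps preserving non-adjacency go back to Shannon \cite{S}, and we claim no novelty for the translation in Lemma \ref{lem:expand}.

\section{Preliminaries}
\label{sec:pre}
Graphs are finite, simple and have at least one vertex, and isomorphic graphs are identified. We write $\alpha$, $\omega$ and $\chi$ for the independence, clique and chromatic numbers, and $G^c$ for the complement of $G$. A graph is \textit{perfect} if $\chi=\omega$ for each of its induced subgraphs.

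Write $u\perp v$ when the vertices $u$ and $v$ are distinct and non-adjacent. The strong product $G\boxtimes W$ is the graph on $V(G)\times V(W)$ in which
\begin{equation}
\label{eq:rule}
(u,w)\perp(u',w')\iff u\perp u'\text{ in }G\quad\text{or}\quad w\perp w'\text{ in }W.
\end{equation}

A \textit{cohomomorphism} from $G$ to $H$ is a map $f\colon V(G)\to V(H)$ such that $u\perp v$ implies $f(u)\perp f(v)$. We write $G\preceq H$ if one exists. By \eqref{eq:rule}, the map $(u,w)\mapsto(f(u),w)$ then sends each independent set of $G\boxtimes W$ to an independent set of $H\boxtimes W$ of the same size. Hence
\begin{equation}
\label{eq:mono}
G\preceq H\implies\alpha^{*}(G|H)\le 1.
\end{equation}

Also by \eqref{eq:rule}, the pairs $(v,v)$ form an independent set of $G\boxtimes G^c$. The choices $W=K_1$ and $W=G^c$ therefore give
\begin{equation}
\label{eq:test}
\alpha^{*}(G|H)\ge\frac{\alpha(G)}{\alpha(H)}
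\qquad\text{and}\qquad
\alpha^{*}(G|H)\ge\frac{|V(G)|}{\alpha(H\boxtimes G^c)}.
\end{equation}

\section{Calculations for Cycles}
This section proves the counting lemma and applies it to a pair of cycles. The main theorem needs only the lemma.

\subsection{A Counting Lemma}
\begin{lemma}
\label{lem:count}
Let $n\ge3$ and let $H$ be any graph. If $\alpha(H\boxtimes C_n^c)>2\alpha(H)$, then $C_n\preceq H$.
\end{lemma}
\begin{proof}
Let $I$ be a maximum independent set of $H\boxtimes C_n^c$. By \eqref{eq:rule}, any two distinct elements $(x,u),(y,v)$ of $I$, possibly with $u=v$, satisfy
\begin{equation}
\label{eq:star}
uv\notin E(C_n)\implies x\perp y.
\end{equation}
So at most $\alpha(H)$ elements of $I$ have their second coordinate in any given independent set of $C_n$. For each vertex $v$, the path $C_n-v$ is a union of two independent sets, so it accounts for at most $2\alpha(H)<|I|$ elements. Thus $I$ contains an element of the form $(f(v),v)$ for every $v$. By \eqref{eq:star}, $f$ is a cohomomorphism from $C_n$ to $H$.
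\end{proof}

\subsection{The Value for Two Cycles}
\begin{theorem}
\label{thm:two}
For $n\ge4$ and $m\ge3$,
\[
\alpha^{*}(C_n|C_m)=
\begin{cases}
n/m & \text{if $m$ is even, or if $n,m$ are odd and $n\le m$,}\\
n/(m-1) & \text{otherwise.}
\end{cases}
\]
For $n=3$ and $m\ge3$, the value is $1/\lfloor m/2\rfloor$.
\end{theorem}
\begin{proof}
By \eqref{eq:rule}, an independent set of $C_r\boxtimes W$ is the same as a cyclic sequence $B_1,\dots,B_r$ of independent sets of $W$ such that $x\perp y$ whenever $x\in B_i$ and $y\in B_{i+1}$. We may place a maximum independent set of $W$ in $\lfloor r/2\rfloor$ non-consecutive positions and leave the others empty. On the other hand, $|B_i|+|B_{i+1}|\le\alpha(W)$ for every $i$. This gives the familiar bounds
\begin{equation}
\label{eq:cyc}
\lfloor r/2\rfloor\,\alpha(W)\le\alpha(C_r\boxtimes W)\le\frac r2\,\alpha(W).
\end{equation}
Since $\alpha(C_3\boxtimes W)=\alpha(W)$, the case $n=3$ follows from \eqref{eq:test} and \eqref{eq:cyc}. For $n\ge4$ we have $\alpha(C_n^c)=2$, and the same inequalities give
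\[
\frac nm\le\alpha^{*}(C_n|C_m)\le\frac{n}{2\lfloor m/2\rfloor}.
\]
These bounds agree for even $m$, so let $m$ be odd.

If $n$ is even, the first inequality of \eqref{eq:test} matches the upper bound.

If $n>m$, the lower bound exceeds one, so $C_n\not\preceq C_m$ by \eqref{eq:mono}. Lemma \ref{lem:count} gives $\alpha(C_m\boxtimes C_n^c)\le m-1$, and the second inequality of \eqref{eq:test} matches the upper bound.

Finally, let $n\le m$ be odd. Given $W$, take a sequence $B_1,\dots,B_n$ as above of total size $s=\alpha(C_n\boxtimes W)$. Some consecutive pair has total size at least $2s/n$. Insert $(m-n)/2$ further copies of this pair directly after it. The result is a valid sequence of length $m$ and total size at least $s+(m-n)s/n=ms/n$. Hence $\alpha^{*}(C_n|C_m)\le n/m$.
\end{proof}

\begin{remark}
In \cite{T} the first formula is stated for $n=3$ as well. There it would give $3/m$, which is correct only for $m=3$, because $\alpha(C_3^c)$ is $3$ rather than $2$.
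\end{remark}

\section{When the Relative Fractional Packing Number Is at Most One}
We recall the three operations, express them by a single map, and prove the main theorem.

\begin{definition}[Taziki \cite{T}]
The family $\Expand(H)$ consists of the graphs reachable from $H$ by finitely many steps of the following kinds:
\begin{enumerate}
\item deleting a vertex;
\item adding an edge;
\item replacing a vertex by a clique whose members are all joined to the neighbours of that vertex.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:expand}
For any graphs $G$ and $H$, we have $G\in\Expand(H)$ if and only if $G\preceq H$.
\end{lemma}
\begin{proof}
After any one step, sending each vertex to the vertex it came from is a cohomomorphism from the new graph to the old one. Composing these maps shows that $G\in\Expand(H)$ implies $G\preceq H$.

Conversely, let $f$ be a cohomomorphism from $G$ to $H$. Replace each vertex $x$ of $H$ by a clique on the set $f^{-1}(x)$, deleting $x$ if this set is empty. We obtain a graph on $V(G)$ in which $u\perp v$ exactly when $f(u)\perp f(v)$. Every non-edge of $G$ is a non-edge of this graph, so adding edges yields $G$.
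\end{proof}

For perfect graphs we use the weak perfect graph theorem in the following form.

\begin{theorem}[Lov\'asz \cite{L}]
\label{thm:pgt}
If $G$ is perfect, then $\chi(G^c)=\alpha(G)$; that is, $V(G)$ has a partition into $\alpha(G)$ cliques.
\end{theorem}

\begin{theorem}[Main theorem; Taziki \cite{T}]
\label{thm:main}
Let $G$ be a cycle or a perfect graph, and let $H$ be any graph. Then $\alpha^{*}(G|H)\le1$ if and only if $G\in\Expand(H)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:expand} and \eqref{eq:mono}, it suffices to assume $\alpha^{*}(G|H)\le1$ and show $G\preceq H$. Put $k=\alpha(H)$.

If $V(G)$ has a partition into at most $k$ cliques, send these cliques to distinct vertices of a maximum independent set of $H$. This is a cohomomorphism. Such a partition exists for perfect $G$ by Theorem \ref{thm:pgt}, since \eqref{eq:test} gives $\alpha(G)\le k$. It also exists for $G=C_n$ with $n\le2k$, by pairing consecutive vertices.

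If $G=C_n$ with $n>2k$, then \eqref{eq:test} gives $\alpha(H\boxtimes C_n^c)\ge n>2k$, and Lemma \ref{lem:count} applies.
\end{proof}

\section{Extensions and Open Problems}
The only property of the cycle used in Lemma \ref{lem:count} is that deleting any vertex leaves a $2$-colourable graph. With $c$ colours in place of two, the same proof shows that
\begin{equation}
\label{eq:general}
\chi(G-v)\le c\ \text{ for all }v\quad\text{and}\quad\alpha(H\boxtimes G^c)>c\,\alpha(H)
\quad\implies\quad G\preceq H.
\end{equation}
This extends the main theorem to a class that also contains the complements of odd cycles.

\begin{corollary}
\label{cor:min}
If every proper induced subgraph of $G$ is perfect, then for every $H$ we have $\alpha^{*}(G|H)\le1$ if and only if $G\in\Expand(H)$.
\end{corollary}
\begin{proof}
As before, assume $\alpha^{*}(G|H)\le1$, so that $k=\alpha(H)\ge\alpha(G)$. We may suppose that $G$ has no partition into at most $k$ cliques. Applying Theorem \ref{thm:pgt} to some $G-v$ gives a partition of $G$ into at most $\alpha(G)+1$ cliques, so $k=\alpha(G)$. By Theorem \ref{thm:pgt} again, $G$ satisfies the hypotheses of Lemma \ref{lem:gas} in Appendix A. Together with \eqref{eq:test}, that lemma gives $\alpha(H\boxtimes G^c)\ge|V(G)|>\omega(G)k$. Now use \eqref{eq:general} with $\omega(G)$ colours.
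\end{proof}

Some hypothesis on $G$ is necessary, as the following example shows; we claim no priority for it. Let $G$ be two disjoint copies of $C_5$, and let $H$ be five isolated vertices. By \eqref{eq:cyc}, every $W$ satisfies
\[
\alpha(G\boxtimes W)=2\alpha(C_5\boxtimes W)\le5\alpha(W)=\alpha(H\boxtimes W).
\]
The fibres of a cohomomorphism from $G$ to $H$ would partition $G$ into at most five cliques, but six are needed. So the equivalence, conjectured for all graphs in \cite{T}, fails even for a vertex-transitive $G$. We do not know a characterization of the graphs $G$ for which it holds for every $H$.

\section*{Appendix A: The Weak Perfect Graph Theorem}
For completeness we reproduce Gasparian's proof \cite{G} of Theorem \ref{thm:pgt}.

\begin{lemma}[Lov\'asz \cite{L}, Gasparian \cite{G}]
\label{lem:gas}
Suppose that $G$ has no partition into $\alpha(G)$ cliques, while every proper induced subgraph $F$ has a partition into $\alpha(F)$ cliques. Then $|V(G)|>\alpha(G)\omega(G)$.
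\end{lemma}
\begin{proof}
Write $\alpha=\alpha(G)$ and $\omega=\omega(G)$, and note that $G$ is not complete. Every clique $Q$ satisfies $\alpha(G-Q)=\alpha$. Otherwise, adding $Q$ to a partition of $G-Q$ would partition $G$ into at most $\alpha$ cliques, and hence into exactly $\alpha$.

Take a maximum clique $Q_0$, and for each $v\in Q_0$ partition $G-v$ into $\alpha$ cliques. Together with $Q_0$, this gives a list $Q_0,\dots,Q_{\alpha\omega}$ that covers every vertex exactly $\omega$ times. For each $j$, choose an independent set $S_j$ of size $\alpha$ disjoint from $Q_j$. Then $\sum_i|Q_i\cap S_j|=\alpha\omega$ and each term is at most one, so $|Q_i\cap S_j|=1$ for all $i\ne j$.

The matrix $(|Q_i\cap S_j|)$ has order $\alpha\omega+1\ge2$, with zeros on the diagonal and ones elsewhere, so it is nonsingular over $\mathbb R$. Its entries are inner products of incidence vectors in $\mathbb R^{V(G)}$, so its rank is at most $|V(G)|$.
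\end{proof}

A perfect graph satisfies $|V(G)|\le\alpha(G)\chi(G)=\alpha(G)\omega(G)$. A smallest counterexample to Theorem \ref{thm:pgt} would therefore contradict Lemma \ref{lem:gas}.

\end{document}
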